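# $O(Md)$ Region-Labelled Samples Identify Any Hyperplane Arrangement Among Convex Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that hyperplanes divide a $d$-dimensional input space into $M$ regions, each of which is a separate class. We show that $O(Md)$ suitably placed boundary samples force every consistent classifier with $M$ convex decision regions to have arbitrarily small error. The hyperplanes need not be in general position. The order $Md$ is best possible: for hyperplanes in general position in a large bounded domain, $(d+1)M/2$ samples are necessary. In this model, the estimate $\Omega(Md)$ of Mehrotra, Mohan and Ranka is therefore sharp, and their conjectured improvement to $\Omega(Md^2)$ is attained by no family of arrangements of growing dimension.

## 1 Introduction

In a network with two hidden layers of threshold nodes, a node of the first layer describes a half-space. A node of the second layer can intersect several half-spaces to describe a convex region. If training is to put these regions in the right places, there must be samples close to their boundaries.

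Mehrotra, Mohan and Ranka [9] estimated how many such samples are needed by counting *hyperplane segments*, the walls between neighbouring regions. They showed that $n$ hyperplanes in general position which form $M$ regions have on the order of $\min(n,d)M$ segments. Charging a constant number of samples to each segment gave their estimate $\Omega(\min(n,d)M)$. Since a hyperplane has $d$ parameters, they conjectured that the true requirement is $\Omega(Md^2)$. Their example was a $d$-dimensional chessboard.

This paper determines how far their estimate can be raised. No formal criterion of success is fixed in [9], so we adopt the usual one from the theory of teaching [7]: a training set is adequate if every admissible classifier that fits it has small error. A classifier is admissible if it divides the input space into at most $M$ convex regions. We place no limit on its first hidden layer, so each segment can move independently of the others on its hyperplane, as the counting in [9] presupposes.

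In this model the premise of the conjecture is correct: in a bounded domain, each segment needs $d+1$ samples close to its hyperplane. The conclusion fails because a sample near a corner of a region serves many segments at once. Such sharing is easy to organize in general position. Our main result is that it can be organized for every arrangement, however degenerate.

### 1.1 Main Results

Let each region be its own class, and let $T$ be the least number of samples that suffices for arbitrarily small error (Section 2.2).

1. For **every** arrangement of hyperplanes that cuts an open convex subset of $\mathbb R^d$ into $M\ge2$ regions,
$$T<6200\,dM.$$

2. Suppose that the domain is bounded, there are $A$ segments, and at most $\kappa$ hyperplanes pass through any point. Then $T\ge (d+1)A/\kappa$.

3. Suppose that hyperplanes with a common point have independent normals, and that the domain is bounded and meets all their segments. Then
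$$\tfrac12(d+1)M\le T\le(2d+1)M.$$
This covers the pairwise and groupwise intersecting hyperplanes counted in [9], even when $n<d$.

4. For the chessboard with $M=a^d$ cells, we have $T=(1+o(1))\,dM$ as $a,d\to\infty$. If a Hadamard matrix of order $d+1$ exists, then
$$(1-1/a)(d+1)M\le T\le(d+1)M.$$

### 1.2 Related Work

The size of a smallest sample that identifies a concept was studied by Goldman and Kearns [7]. Anthony, Brightwell and Shawe-Taylor [2] treated a single Boolean threshold function, and Anthony [1] relates that problem to the facets of chambers in weight space. For partitions into $M$ axis-parallel boxes, Black, Mazumdar, Saha and So [3] bound the extended teaching dimension by $2Md$. There the competing hypotheses are also boxes, so a wall has one parameter. Here a competing wall may tilt in any direction.

Fukuda, Tamura and Tokuyama [6] showed that the regions of an arrangement have fewer than $2d$ facets on average. Treating each segment separately then gives $T\le d(d+1)M$, which is the order conjectured in [9]. We know of no earlier improvement on that order.

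Two ingredients below are familiar. Charging a face to a region at an extreme point is a standard way of counting in arrangements. Counting closed sets by their bases is an idea used in geometric random sampling [4] and sample compression [5].

## 2 Regions, Segments and Samples

This section and the next two give the definitions and results. All proofs are in the appendix.

### 2.1 Numbers of Regions ($M$) and Segments ($A$)

The input domain is an open convex set $D\subseteq\mathbb R^d$. Let $\mathcal H$ be a finite set of hyperplanes, at least one of which meets $D$. For each $H\in\mathcal H$, fix an affine function $h_H$ whose zero set is $H$.

Group the points of $D$ by the signs of these functions. A nonempty group with no zero sign is a *region*, and one with exactly one zero sign is a *segment*. There are $M$ regions and $A$ segments. We fix a point $c_G$ in every region or segment $G$.

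A segment $W$ lies on a hyperplane $H_W$ and separates two regions $P$ and $Q$. The union $P\cup W\cup Q$ is convex. Each region is the intersection of $D$ with the open half-spaces given by its own segments.

We use the bound of [6] in the following form.

**Lemma 1** $A\le d(M-1)$.

### 2.2 Number of Samples ($T$)

A *convex classifier* is a family of disjoint open convex sets $C_P\subseteq D$, one for each region $P$, whose closures cover $D$. Empty sets are allowed. These are the convex partitions of [8], taken within $D$. Each $C_P$ is cut out of $D$ by finitely many half-spaces, so one node of the second hidden layer can represent it.

A *sample* is a point of a region $P$, labelled $P$. The classifier is *consistent* with the sample if the point lies in $C_P$. Fix a probability distribution $\mu$ with positive density on $D$. The *error* of the classifier is $1-\sum_P\mu(P\cap C_P)$.

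Let $T_\epsilon$ be the least size of a sample set for which every consistent convex classifier has error at most $\epsilon$. Put
$$T=\sup_{\epsilon>0}T_\epsilon .$$
Thus the positions of the samples may depend on $\epsilon$, but their number is at most $T$.

### 2.3 Pinning a Segment

It is convenient to put points on the boundaries first and move them inside afterwards. Give each region $P$ a finite set $S_P\subseteq\overline P$. The segment $W$ between $P$ and $Q$ is *pinned* if every affine function that is nonnegative on $S_P$ and nonpositive on $S_Q$ vanishes on $W$.

**Lemma 2** If every segment is pinned, then $T\le\sum_P|S_P|$.

## 3 Simply Intersecting Hyperplanes

Call $\mathcal H$ *simple* if hyperplanes with a common point always have linearly independent normals. Parallel hyperplanes are allowed.

### 3.1 Bounds on $T$

Two neighbouring regions have a convex union, so a classifier may divide that union differently and leave everything else unchanged. This gives a lower bound for any arrangement.

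**Theorem 1** If $D$ is bounded and at most $\kappa$ hyperplanes of $\mathcal H$ pass through any point, then $T\ge(d+1)A/\kappa$.

In a simple arrangement, a small simplex in one corner of each region supplies most of the points needed for pinning.

**Theorem 2** If $\mathcal H$ is simple, then
$$T\le(d+1)M+A\le(2d+1)M.$$
If in addition $D$ is bounded and meets every segment that $\mathcal H$ has in $\mathbb R^d$, then $T\ge(d+1)M/2$.

### 3.2 The Chessboard

Let $D=(0,a)^d$ for an integer $a\ge2$. The hyperplanes $x_i=1,\dots,a-1$, for $1\le i\le d$, cut it into $M=a^d$ unit cubes. Here we can determine the leading constant, by placing the samples of each cube at vertices given by the rows of a Hadamard matrix.

**Theorem 3** If a Hadamard matrix of order $q\ge d+1$ exists, then the chessboard satisfies
$$(1-1/a)(d+1)M\le T\le qM .$$
For uniform $\mu$, it also satisfies $T_\epsilon\ge(d+1)(\lfloor M/2\rfloor-\epsilon M)$.

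Paley's construction [10] gives a Hadamard matrix of order $q$ whenever $q-1$ is a prime congruent to $3$ modulo $4$. By the prime number theorem for progressions, we may take $q=(1+o(1))d$. Hence $T=(1+o(1))dM$ as $a,d\to\infty$. The last inequality of the theorem shows that order $dM$ is needed even for a fixed small error.

## 4 Arbitrarily Intersecting Hyperplanes

In a degenerate arrangement, the segments at a corner need not be spanned by few points. For example, the corner may be a cone over a simplex whose vertices have been cut off. The facets coming from the cuts then meet only at the apex, and spanning them takes on the order of $d^2$ points. Perturbing the hyperplanes into general position does not help, since it changes the target and can greatly increase $M$. Nevertheless, the same order of samples suffices.

**Theorem 4** For every arrangement and every open convex domain,
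$$T\le 4100A+2048\,dM<6200\,dM.$$

The points are chosen in random rounds. In each round we surround most hyperplanes by thin forbidden margins. Each participating region then receives one point, chosen near the point of the region that is closest to the origin and avoids the margins.

### 4.1 Hyperplanes with Margins

Let $K\subset D$ be the convex hull of all the points $c_G$. Take positive numbers $\delta_1>\delta_2>\cdots$, with $\delta_1$ smaller than every nonzero value $|h_H(c_G)|$. Given a chain
$$\mathcal H=\mathcal H_0\supseteq\mathcal H_1\supseteq\cdots\supseteq\mathcal H_i,$$
give $H$ the margin
$$\omega_i(H)=\begin{cases}\delta_l&\text{if }H\in\mathcal H_{l-1}\setminus\mathcal H_l,\ 1\le l\le i,\\ 0&\text{if }H\in\mathcal H_i.\end{cases}$$
For a region or segment $G$, let
$$G^{(i)}=\{x\in K\cap\overline G:\ |h_H(x)|\ge\omega_i(H)\text{ for all }H\in\mathcal H\text{ not containing }G\}.$$
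This set is compact and contains $c_G$. It is convex, because each $h_H$ has constant sign on $G$. Let $y_i(G)$ be its unique point closest to the origin.

**Lemma 3** The numbers $\delta_i$ can be chosen so that the following hold for every chain.

(a) For $i\ge1$, every hyperplane of $\mathcal H$ through $y_i(G)$ also passes through $y_{i-1}(G)$. It belongs to $\mathcal H_i$ or contains $G$.

(b) For $i\ge0$, if $W$ separates $P$ and $Q$ and $H_W\in\mathcal H_i$, then $y_i(W)$ equals $y_i(P)$ or $y_i(Q)$.

By part (b), one point per region serves every segment that has no margin. The difficulty is to ensure that the points received by a segment do not all lie in a smaller flat.

### 4.2 Bounds on Surviving Dependencies

Let $(v_b)_{b\in E}$ be a finite list of vectors. For $Z\subseteq E$, define the *nullity*
$$\nu(Z)=|Z|-\dim\operatorname{span}\{v_b:b\in Z\}.$$
Call $Z$ *closed in $E$* if it contains every $b\in E$ whose vector lies in that span.

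**Lemma 4** Suppose that all $v_b$ are nonzero. Let $X$ contain each element of $E$ independently with probability $1/64$. Then
$$\mathbb E\,\max\{\nu(Z):Z\subseteq X,\ Z\text{ closed in }E\}\le\frac{\nu(E)}{128}.$$

We form the chain by keeping each hyperplane with probability $1/64$ at every step. After $j$ steps, a given segment is still served with probability $64^{-j}$. The dependencies that can confine its points to a smaller flat shrink faster, by the factor $128^{-j}$. The resulting costs are proportional to $2^{-j}$, and their sum gives Theorem 4 with no logarithmic loss.

## 5 Concluding Discussion

For region-labelled samples and convex classifiers, the worst-case requirement over all arrangements has order $Md$. Each segment does need $d+1$ samples in a bounded domain. However, the samples can always be shared well enough to bring the total down to $O(Md)$. The constant in Theorem 4 has not been optimized.

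The two kinds of bound depend on different features of the model. The upper bounds remain valid if the learner is restricted further, for instance by a limit on the first hidden layer, but they use a separate label for each region. The lower bounds use the freedom of the first layer. Their proofs only confuse neighbouring regions, so they also hold with fewer classes, provided that neighbours belong to different classes.

We have not determined whether $O(Md)$ samples suffice with only two class labels. Nor do we know whether $O(A+dM)$ samples suffice when the target is a convex partition that does not come from an arrangement.

## References

[1] M. Anthony, *Chamber Geometry and Specification Numbers of Boolean Threshold Functions,* arXiv:2606.29477, 2026.

[2] M. Anthony, G. Brightwell and J. Shawe-Taylor, *On Specifying Boolean Functions by Labelled Examples,* Discrete Applied Mathematics, vol. 61, 1995.

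[3] H. Black, A. Mazumdar, B. Saha and G. So, *Query Complexity of Learning Axis-Aligned Partitions,* arXiv:2610.35495, 2026.

[4] K.L. Clarkson and P.W. Shor, *Applications of Random Sampling in Computational Geometry, II,* Discrete and Computational Geometry, vol. 4, 1989.

[5] S. Floyd and M. Warmuth, *Sample Compression, Learnability, and the Vapnik–Chervonenkis Dimension,* Machine Learning, vol. 21, 1995.

[6] K. Fukuda, A. Tamura and T. Tokuyama, *A Theorem on the Average Number of Subfaces in Arrangements and Oriented Matroids,* Geometriae Dedicata, vol. 47, 1993.

[7] S.A. Goldman and M.J. Kearns, *On the Complexity of Teaching,* Journal of Computer and System Sciences, vol. 50, 1995.

[8] E. León and G.M. Ziegler, *Spaces of Convex n-Partitions,* arXiv:1511.02904, 2015.

[9] K.G. Mehrotra, C.K. Mohan and S. Ranka, *Bounds on the Number of Samples Needed for Neural Learning,* Report SU-CIS-90-20, Syracuse University, 1990.

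[10] R.E.A.C. Paley, *On Orthogonal Matrices,* Journal of Mathematics and Physics, vol. 12, 1933.

## 6 Appendix

Norms, limits and orthogonality of affine functions refer to their coefficient vectors in $\mathbb R^{d+1}$.

### 6.1 Counting and Pinning Segments

**Lemma 1:** $A\le d(M-1)$.

**Proof** (by induction on $d$ and $|\mathcal H|$): The bound is immediate if $d=1$ or if no hyperplane meets $D$.

Otherwise, insert a hyperplane $H$ meeting $D$ last. The earlier hyperplanes cut $D\cap H$ into some number $m$ of regions, with at most $(d-1)(m-1)$ segments. Inserting $H$ increases $M$ by $m$. It creates $m$ segments on $H$, and one more for each old segment that it cuts in two. Distinct old segments that are cut meet $H$ in distinct segments of the arrangement within $H$. So $A$ increases by at most $m+(d-1)(m-1)\le dm$. □

**Lemma 2:** If every segment is pinned, then $T\le\sum_P|S_P|$.

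**Proof:** For $0<t<1$, replace each $x\in S_P$ by the sample $(1-t)x+tc_P$, which lies in $P$.

Let $W$ separate $P$ and $Q$. The convex hulls of $S_P$ and $S_Q$ have a common point $z$. Otherwise a nonempty open set of affine functions would separate them, and $W$ would not be pinned.

For any consistent classifier, choose an affine function $g$ of norm $1$ that is nonnegative on $C_P$ and nonpositive on $C_Q$. By convexity,
$$g((1-t)z+tc_P)\ge0\ge g((1-t)z+tc_Q),$$
so $g(c_P)\ge g(c_Q)$. Any limit of such functions as $t\to0$ satisfies this last inequality, and it vanishes on $W$ because $W$ is pinned. The limit is therefore the unit multiple of $h_{H_W}$ that is positive on $P$. By compactness, $g$ tends to this function uniformly over all consistent classifiers.

Choose a compact set $L\subset D$ that avoids all the hyperplanes and has $\mu(L)\ge1-\epsilon$. For small $t$, all the functions $g$ have the same signs on $L$ as their limits. A point of $L\cap\overline{C_P}$ then satisfies the inequality of every segment of $P$, and so lies in $P$.

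The sets $\overline{C_P}$ cover $D$, and their boundaries have measure zero. Hence almost every point of $L$ is classified correctly. □

### 6.2 Hyperplanes with Margins

**Lemma 3:** For suitable $\delta_i$, (a) every hyperplane through $y_i(G)$ passes through $y_{i-1}(G)$, and belongs to $\mathcal H_i$ or contains $G$; (b) if $H_W\in\mathcal H_i$, then $y_i(W)\in\{y_i(P),y_i(Q)\}$.

**Proof:** (a) The second assertion holds because hyperplanes outside $\mathcal H_i$ have positive margins.

For the first, fix $\delta_1,\dots,\delta_{i-1}$. We have $G^{(i)}\subseteq G^{(i-1)}$. For each fixed $t\in(0,1)$, the point $(1-t)y_{i-1}(G)+tc_G$ belongs to $G^{(i)}$ once $\delta_i$ is small enough. Since closest points are unique, $y_i(G)\to y_{i-1}(G)$ as $\delta_i\to0$. So for small $\delta_i$, a hyperplane that misses $y_{i-1}(G)$ also misses $y_i(G)$. There are finitely many choices of $G$ and of the chain up to step $i$, so one value of $\delta_i$ works for all of them.

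(b) Since $H_W$ has no margin, $P^{(i)}$ and $Q^{(i)}$ are the two closed halves into which $H_W$ cuts a convex set. Their intersection is $W^{(i)}$.

Let $z$ be the point of their union closest to the origin, and say $z\in Q^{(i)}$. The line segment from $z$ to $y_i(P)$ meets $W^{(i)}$ in a point of norm at most $\|y_i(P)\|$. This point lies in $P^{(i)}$, so it is $y_i(P)$. Thus $y_i(P)\in W^{(i)}\subseteq P^{(i)}$, which gives $y_i(P)=y_i(W)$. □

### 6.3 The Lower Bound and Simple Arrangements

**Theorem 1:** If $D$ is bounded and at most $\kappa$ hyperplanes pass through any point, then $T\ge(d+1)A/\kappa$.

**Proof:** We may assume that $T$ is finite. For $s=1,2,\dots$, take at most $T$ samples that guarantee error at most $1/s$. Pass to a subsequence along which the number of samples in each region is constant and every sample converges in $\overline D$.

Let $W$ separate $P$ and $Q$, and let $h=\pm h_{H_W}$ be positive on $P$. We claim that at least $d+1$ samples of $P\cup Q$ converge to points of $H_W$.

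Suppose that at most $d$ do. The affine functions orthogonal to $h$ form a space of dimension $d$. So for each $s$, this space contains a unit function $g_s$ that vanishes at all but at most one of these samples. Choose its sign so that $hg_s\ge0$ at the remaining one. The other samples of $P\cup Q$ stay away from $H_W$, and the $g_s$ are uniformly bounded on $D$. Hence, for some fixed $\eta>0$ and all large $s$, the functions $h+\eta g_s$ and $h$ have the same sign at every sample of $P\cup Q$.

Divide $P\cup W\cup Q$ by the sign of $h+\eta g_s$, and keep the other regions. This gives a consistent convex classifier.

Along a further subsequence, $g_s$ tends to a unit function $g$ orthogonal to $h$. As $g$ is not a multiple of $h$, it is nonzero at some point of $W$. On a fixed small ball about that point, $h+\eta g_s$ has constant sign for all large $s$. One half of the ball is then misclassified, so the error does not tend to zero. This contradiction proves the claim.

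Distinct segments of a region lie on distinct hyperplanes, so each sample is counted for at most $\kappa$ segments. Therefore $\kappa T\ge(d+1)A$. □

**Theorem 2:** If $\mathcal H$ is simple, then $T\le(d+1)M+A\le(2d+1)M$. If also $D$ is bounded and meets every segment of $\mathcal H$ in $\mathbb R^d$, then $T\ge(d+1)M/2$.

**Proof:** For each region $P$, choose affine coordinates centred at $y_0(P)$ in which $P$ is locally the set $\{x_1>0,\dots,x_k>0\}$. Give $P$ the $d+1$ points $0,\eta e_1,\dots,\eta e_d$, with $\eta>0$ small. Each hyperplane of $\mathcal H$ through $y_0(P)$ is spanned by $d$ of them.

Let $W$ separate $P$ and $Q$. By Lemma 3(b) with $i=0$, we may assume that $y_0(P)\in\overline W$. Give $Q$ the centroid of those $d$ points of $P$ that span $H_W$. An affine function that is nonnegative at these points and nonpositive at their centroid vanishes at all of them. So $W$ is pinned, and Lemmas 2 and 1 give the upper bound.

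For the lower bound, note that $M$ and $A$ are the same in $D$ as in $\mathbb R^d$. Let the normals of $\mathcal H$ span a space of dimension $r$. Simplicity allows $\kappa=r$ in Theorem 1.

A line contained in a region of $\mathbb R^d$ is parallel to every hyperplane of $\mathcal H$. So the facet normals of each region span the same $r$-dimensional space, and each region has at least $r$ segments. Hence $A\ge rM/2$, as found in [9] for the arrangements considered there. Theorem 1 gives $T\ge(d+1)M/2$. □

### 6.4 The Chessboard

**Theorem 3:** If a Hadamard matrix of order $q\ge d+1$ exists, then $(1-1/a)(d+1)M\le T\le qM$. For uniform $\mu$, $T_\epsilon\ge(d+1)(\lfloor M/2\rfloor-\epsilon M)$.

**Proof:** The first lower bound is Theorem 1 with $\kappa=d$ and $A=d(a-1)a^{d-1}$.

For the upper bound, normalize the Hadamard matrix so that its first column consists of ones. Its next $d$ columns have rows $u^1,\dots,u^q\in\{-1,1\}^d$. Give the cube with centre $c$ the vertices $c+u^l/2$, for $1\le l\le q$.

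Let $g$ be affine, nonnegative at the points of this cube, and nonpositive at the points of the neighbouring cube with centre $c+e_k$. Write its restriction to their common hyperplane as
$$\varphi(u)=g\Big(c+\tfrac12e_k+\tfrac12\sum_{i\ne k}u_ie_i\Big)=\alpha_0+\sum_{i\ne k}\alpha_iu_i .$$
The point at which $\varphi(u^l)$ evaluates $g$ was given to the first cube if $u^l_k=1$, and to the second if $u^l_k=-1$. Hence $u^l_k\varphi(u^l)\ge0$ for every $l$.

Orthogonality of the columns gives $\sum_lu^l_k\varphi(u^l)=0$, so every $\varphi(u^l)$ is zero. The columns are linearly independent, so $\varphi=0$. Thus every segment is pinned, and $T\le qM$ by Lemma 2.

For the last bound, form $\lfloor M/2\rfloor$ disjoint pairs of neighbouring cubes along a path through all the cubes. Consider a pair containing at most $d$ samples, with separating function $h$. Some nonzero affine function $g$ vanishes at those samples. Dividing the pair by the sign of $h+sg$, or by that of $h-sg$, is consistent with them.

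As $s\to\infty$, these two divisions disagree on a set whose measure tends to $2/M$. So one of them has error at least $1/M-o(1)$ on the pair. All such pairs can be redivided at once. If the samples guarantee error at most $\epsilon$, there are therefore at most $\epsilon M$ such pairs. Each of the other pairs contains at least $d+1$ samples. □

### 6.5 Surviving Dependencies

**Lemma 4:** For nonzero vectors, the expected largest nullity of a closed set contained in $X$ is at most $\nu(E)/128$.

**Proof:** Write $p=1/64$ and $\nu=\nu(E)$.

*A bound in terms of size.* For $U\subseteq E$, let $\nu^*_U$ be the largest nullity of a subset of $X\cap U$ that is closed in $U$. This is defined because the empty set is closed.

A closed set $Z$ is determined by any one of its bases $I$, and $|I|=|Z|-\nu(Z)$. Since $\Pr(Z\subseteq X)=p^{|Z|}$,
$$\mathbb E\,p^{-\nu_U^*}\le\sum_{Z\text{ closed in }U}p^{|Z|-\nu(Z)}\le\sum_{I\subseteq U}p^{|I|}\le e^{p|U|}.$$
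Jensen's inequality gives
$$\mathbb E\,\nu^*_U\le\frac{p|U|}{\ln(1/p)}.\tag{1}$$

*Reduction to at most $2\nu$ elements.* For $Z\subseteq E$, let $\Lambda_Z$ be the space of $\lambda\in\mathbb R^E$ that are supported on $Z$ and satisfy $\sum_b\lambda_bv_b=0$. Its dimension is $\nu(Z)$.

Regard the coordinates $\lambda_b$ as linear functionals on $\Lambda_E$. Choose $B_1\subseteq E$ indexing a basis of the span of all of them. Choose $B_2\subseteq E\setminus B_1$ indexing a basis of the span of those outside $B_1$. Put $U=B_1\cup B_2$, so that $|U|\le2\nu$.

The elements of $\Lambda_E$ that vanish on $B_1\setminus X$ form a space $\Lambda'$ of dimension $|B_1\cap X|$. Choose $J\subseteq B_2$ indexing a basis of the restrictions to $\Lambda'$ of the functionals in $B_2$. Then $|J|\le|B_1\cap X|$, and $J$ can be chosen as a function of $X\cap B_1$ alone. As $B_1$ and $B_2$ are disjoint,
$$\mathbb E|J\cap X|\le p^2\nu.\tag{2}$$

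Now let $Z\subseteq X$ be closed in $E$. Then $\Lambda_Z\subseteq\Lambda'$. For $\lambda\in\Lambda_Z$, the coordinates outside $B_1$ are linear functions of those in $J$, and those in $J\setminus X$ are zero. So the projection $\Lambda_Z\to\mathbb R^{E\setminus U}$ has rank at most $|J\cap X|$. Its kernel is $\Lambda_{Z\cap U}$, and $Z\cap U$ is closed in $U$. Therefore
$$\nu(Z)\le\nu^*_U+|J\cap X| .$$
The right side does not depend on $Z$. By (1) and (2), its expectation is at most
$$p\nu\left(\frac2{\ln64}+\frac1{64}\right)\le\frac{p\nu}2=\frac\nu{128}.$$
□

### 6.6 Arbitrary Arrangements

**Theorem 4:** For every arrangement and every open convex domain, $T\le4100A+2048\,dM<6200\,dM$.

**Proof:** Let $f_P$ be the number of segments of the region $P$, so that $\sum_Pf_P=2A$. For $y\in D$, let $F(y)$ be the intersection of all hyperplanes of $\mathcal H$ through $y$. If there are none, put $F(y)=\mathbb R^d$. We shall use the following fact.

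> $(\ast)$ If $y\in\overline P\cap D$, then $F(y)$ is the intersection of those hyperplanes through $y$ that carry segments of $P$.

Indeed, $\overline P$ contains a neighbourhood of $y$ in the latter intersection. Any hyperplane of $\mathcal H$ through $y$ has $\overline P$ on one side, so it contains that neighbourhood.

**Step 1: Rounds.** A *round of depth $j\ge1$* proceeds as follows.

- Form a chain $\mathcal H_0\supseteq\cdots\supseteq\mathcal H_j$ by keeping each hyperplane independently with probability $1/64$ at each step.
- For each participating region $P$, take a ball in the flat $F(y_j(P))$ centred at $y_j(P)$. Make it so small that it lies in $D$ and every $h_H$ has constant sign on it.
- Give $P$ a uniformly random point of that ball. This point lies in $\overline P$.

Fix a segment $W$ between $P$ and $Q$, named so that $f_P\le f_Q$. Consider the points given so far to $P$ or $Q$ that lie on $H_W$. Let $\Gamma$ be the space of affine functions on $H_W$ that vanish at all of them, and call $m=\dim\Gamma$ the *defect* of $W$. The defect is initially $d$ and never increases. It is zero exactly when these points span $H_W$.

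**Step 2: Progress in one round.** Suppose that $P$ and $Q$ both take part in a round of depth $j$, and that before it
$$m\ge2f_P\,128^{-j}.\tag{3}$$
We claim that the defect decreases with probability at least $\tfrac12\,64^{-j}$.

Condition on the event $H_W\in\mathcal H_j$. It has probability $64^{-j}$ and is independent of the choices for the other hyperplanes. Write $y_i=y_i(W)$. For $1\le i\le j$, let $\mathcal B_i$ be the event that every function in $\Gamma$ vanishes on all of $F(y_i)$.

By Lemma 3(b), one of $P$ and $Q$ receives a random point from a ball in $F(y_j)\subseteq H_W$. Outside $\mathcal B_j$, this point almost surely reduces the defect. So it is enough to prove $\Pr(\mathcal B_j)\le1/2$.

Let $E_0$ be the set of hyperplanes other than $H_W$ that carry segments of $P$. For $H\in E_0$, let $v_H$ be the restriction of $h_H$ to $H_W$, taken modulo $\Gamma$.

Suppose first that some $v_H$ is zero. Then $\mathcal B_j$ implies $y_j\in H$, and hence $H\in\mathcal H_j$ by Lemma 3(a). This has probability $64^{-j}\le1/2$.

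Suppose now that all $v_H$ are nonzero. For $i\ge1$, put
$$E_i=\{H\in E_0:y_i\in H\},\qquad \nu_i=\nu(E_i)\,\mathbf 1_{\mathcal B_i}.$$
Let $\nu_0=\nu(E_0)\le f_P$, and let $\mathcal B_0$ be the certain event. Lemma 3(a) gives
$$E_i\subseteq E_{i-1}\cap\mathcal H_i,\qquad F(y_{i-1})\subseteq F(y_i),\qquad \mathcal B_i\subseteq\mathcal B_{i-1}.$$

On $\mathcal B_i$, evaluation at $y_i$ is a well-defined linear functional modulo $\Gamma$. It vanishes at $v_H$ exactly when $H\in E_i$. Hence $E_i$ is closed in $E_{i-1}$ on this event.

The chain up to step $i-1$ determines $E_{i-1}$ and $\mathcal B_{i-1}$. Given that part of the chain, each element of $E_{i-1}$ enters $\mathcal H_i$ independently with probability $1/64$. Lemma 4 therefore yields
$$\mathbb E[\nu_i\mid\mathcal H_0,\dots,\mathcal H_{i-1}]\le\nu_{i-1}/128,$$
and so $\mathbb E\,\nu_j\le f_P\,128^{-j}$.

By $(\ast)$, the affine functions on $H_W$ that vanish on $F(y_j)$ are spanned by the restrictions of the $h_H$ with $H\in E_j$. On $\mathcal B_j$, this span contains $\Gamma$. Passing to the quotient by $\Gamma$ lowers its dimension by $m$, so $\nu_j\ge m$. Markov's inequality and (3) give
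$$\Pr(\mathcal B_j)\le f_P\,128^{-j}/m\le1/2 .$$
This proves the claim.

**Step 3: The schedule.** In stage $j=1,2,\dots$, run independent rounds of depth $j$. Each region $P$ takes part in the first $\lfloor2^{11-j}(f_P+d)\rfloor$ of them. The total number of points given out is at most
$$2^{11}\sum_P(f_P+d)=2048\,(2A+dM).\tag{4}$$

Return to the segment $W$, and put $w=f_P+d$ and $\theta_j=2w\,128^{-j}$. The initial defect is less than $\theta_0$. Say that stage $j$ *fails* if the defect is less than $\theta_{j-1}$ at its start and at least $\theta_j$ at its end. If no stage fails, the final defect is zero.

A stage with $\theta_{j-1}\le1$ cannot fail, because a defect below $1$ is zero. If $\theta_{j-1}>1$, then $2^{11-j}w\ge1$, so $P$ and $Q$ take part together in $N\ge2^{10-j}w$ rounds of stage $j$. While the defect is at least $\theta_j$, condition (3) holds. Each of these rounds then reduces the defect with conditional probability at least $\tfrac12\,64^{-j}$.

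Failure requires fewer than $\theta_{j-1}$ reductions. Its probability is therefore at most $\Pr(Y<\theta_{j-1})$, where $Y$ is binomial with $N$ trials and success probability $\tfrac12\,64^{-j}$. We have
$$\mathbb E\,Y\ge2^9w\,128^{-j}=2\theta_{j-1}.$$
The Chernoff bound $\Pr(Y\le\tfrac12\mathbb E Y)\le e^{-\mathbb EY/8}$ shows that stage $j$ fails with probability at most $e^{-\theta_{j-1}/4}$.

If stage $j$ fails, the final defect is less than $\theta_{j-1}$. So the expected final defect is at most
$$\sum_{i\ge0:\ \theta_i>1}\theta_i\,e^{-\theta_i/4}<2.$$
For the last inequality, the term with the smallest $\theta_i$ is at most $4/e<1.5$. The other values of $\theta_i$ exceed $128,128^2,\dots$, and their terms sum to less than $0.01$.

**Step 4: Completion.** Summing over segments, we obtain an outcome in which the total defect is at most $2A$. If a segment has positive defect, one suitable point of that segment reduces it. So at most $2A$ further points make every defect zero.

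Finally, consider each segment $W$, between $P$ and $Q$. Give $Q$ the centroid of the points of $P$ on $H_W$, and give $P$ the centroid of the points of $Q$ on $H_W$. Here we use only the points chosen before this last operation, and skip an empty set. The centroids lie in $\overline W$, and there are at most $2A$ of them in all.

An affine function that is nonnegative on $S_P$ and nonpositive on $S_Q$ now vanishes at all the points used to form these centroids. Those points span $H_W$, so $W$ is pinned.

By Lemma 2 and (4),
$$T\le2048\,(2A+dM)+4A=4100A+2048\,dM .$$
By Lemma 1, this is less than $6200\,dM$. □
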